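# THE WORST-CASE CONVERGENCE LIMIT OF STABLE THRESHOLDED LANDWEBER ITERATIONS FOR 0–1 SIGNALS

Claude

*Autonomous unpublished manuscript*

**Abstract**—How fast can a thresholded Landweber iteration converge if its sensing dictionaries and thresholds are designed freely? We study this question for worst-case 0–1 signals of density $\rho$. Our decoders include all $L$-layer networks with Lipschitz activations, controlled operator norms and nearly linear width, whose weights may depend on the dictionary in any way. Suppose that the dictionary has leverage scores at most $3/4$ and that its closed-form sensing dictionary has sufficiently small cross coherence. We prove that every such decoder has worst-case mean squared error at least $\rho^{2^L}$, up to logarithmic factors for fixed $L$. For Gaussian dictionaries of fixed aspect ratio below $3/4$, the closed-form sensing dictionary attains this bound. For these dictionaries with $N$ atoms, exact recovery at a small fixed density takes $(1+o(1))\log_2\log N$ iterations, and no decoder in the class with polylogarithmic norm and size parameters is asymptotically faster.

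## 1. INTRODUCTION

Thresholded Landweber iteration (TLI) reconstructs a sparse vector $x$ from $y=\Phi x$ by alternating a linear correction with a threshold. Following Schnass and Vandergheynst [2], Huang, Wan, Gui and Yang [1] accelerated it by performing the correction with a second matrix, the sensing dictionary, for which they gave a closed form. For 0–1 signals satisfying a cross cumulative coherence condition, they proved that one step finds the support and that the error then decays geometrically.

That condition confines the sparsity to the order of the square root of the number of measurements. This limitation is intrinsic to linear tests of the data [3, 4]. Larger sparsities can be reached by iterating [5], and one can try to save iterations by learning the matrices [6] or by optimizing them analytically [7]. The natural question is how many iterations the best design needs.

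The lower bounds known to us restrict the algorithm considerably. The geometric lower bound in [7] concerns real amplitudes and soft thresholds large enough to exclude false positives. The sharp bounds in [8, 9] concern random signals and methods that access the dictionary through multiplication by $\Phi$ and $\Phi^T$, so they do not cover a freely designed sensing dictionary.

The main result of this paper is a worst-case lower bound that allows arbitrary weights of controlled norm and arbitrary Lipschitz thresholds. It holds for dictionaries with leverage scores at most $3/4$ and small cross coherence. Roughly, it says that one more layer can at best square the error on 0–1 signals. A short restricted isometry argument shows that the sensing dictionary of [1] attains this rate on Gaussian dictionaries.

The proof builds a signal from several levels, each of which cancels the previous one in the measurements. It then shows that a layer of the decoder can uncover only one level. The construction uses spread-out representations, as in the quotient property [10], and randomized rounding [11]. The analysis borrows the centering of derivatives from orthogonal message passing [12, 13], and the control of Hessians from second order Poincaré inequalities [14].

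Section 2 defines the decoders. Section 3 gives the fast iteration, and Section 4 proves the lower bound. Section 5 derives the optimal number of iterations and examines the hypotheses. Section 6 concludes.

## 2. THRESHOLDED LANDWEBER ITERATION AND STABLE DECODERS

Let $\Phi\in\mathbb R^{M\times N}$ have full row rank and nonzero atoms $\phi_i$, and put $R=\Phi\Phi^T$. The sensing dictionary $\Psi$ of [1] has columns

$$\psi_i=\frac{R^{-1}\phi_i}{\phi_i^TR^{-1}\phi_i}.\tag{1}$$

Let $P=\Phi^TR^{-1}\Phi$ be the projection onto the row space, and let $\Delta$ be its diagonal part. The numbers $P_{ii}$ are the leverage scores. The Gram type matrix and the cross coherence are

$$G=\Psi^T\Phi=\Delta^{-1}P,\qquad \mu=\max_{i\ne j}|G_{ij}|.\tag{2}$$

These do not change when $\Phi$ is multiplied on the left by an invertible matrix, so $\Phi$ itself may be highly coherent. Below, $\|\cdot\|$ is the Euclidean or operator norm, and semicolons denote vertical stacking.

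The general iteration starts at $x^{(0)}=0$ and sets

$$x^{(l+1)}=\eta_l\Big(x^{(l)}+\Psi_l^T\big(y-\Phi x^{(l)}\big)\Big).\tag{3}$$

We consider a larger class. For $L\ge1$ and $\Lambda\ge2$, an *$(L,\Lambda)$-decoder* is a map $F(y)=h^L\in\mathbb R^N$ computed by

$$h^0=R^{-1/2}y,\qquad h^l=f_l\big(W_l(h^0;\dots;h^{l-1})\big),\qquad \|W_l\|\le\Lambda .\tag{4}$$

The inputs of $f_l$ are split into at most $\Lambda N$ disjoint groups, each of at most $\Lambda$ coordinates. Each group produces one output coordinate through its own 1-Lipschitz function. All matrices and functions may depend on $\Phi$ and on the sparsity, at any computational cost.

Biases, momentum, skip connections and gating between a few signals are all allowed. If the thresholds in (3) act coordinatewise and are $b$-Lipschitz, and $\|\Psi_l^T\Phi\|\le g$, then (3) is a decoder with $\Lambda=\max\{2,b(1+2g)\}$. Every decoder is stable:

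$$\|F(\Phi x)-F(\Phi x')\|\le\Lambda^{2L}\|x-x'\|.\tag{5}$$

Let $\mathcal X_K$ be the set of vectors in $\{0,1\}^N$ with at most $K$ ones, where $1\le K\le N$. Put $\rho=K/N$. The worst-case error is

$$\mathcal E(F)=\frac1N\max_{x\in\mathcal X_K}\|F(\Phi x)-x\|^2 .\tag{6}$$

## 3. A QUADRATICALLY CONVERGENT ITERATION BASED ON SENSING DICTIONARY

Use the sensing dictionary (1) at every step of (3), with the ramp threshold

$$\eta(t)=\min\{1,\max\{0,3t-1\}\}.\tag{7}$$

Suppose that, for some $\gamma\ge1$, the submatrices of $G-I$ satisfy

$$\|(G-I)_{T,S}\|^2\le\gamma\, r\log(e/r)\quad\text{whenever } |S|,|T|\le rN,\quad 0<r\le1.\tag{8}$$

The following theorem is a variant of the usual restricted isometry analysis [5].

**Theorem 1:** Assume (8), and put $q(r)=9\gamma r\log(e/r)$. If $2q(\rho)<1$, then for every $x\in\mathcal X_K$ the iterate $x^{(L)}$ differs from $x$ in at most $N(2q(\rho))^{2^L}$ coordinates. In particular, its error (6) is at most $(2q(\rho))^{2^L}$.

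*Proof:* Let $z=x-x^{(l)}$ have support $S$ of size $r_lN$, and suppose inductively that $2q(r_l)<1$. If $r_l=0$, the iteration stays at $x$, so assume $r_l>0$.

The next threshold is applied to $x+(G-I)z$. Hence every index in the next error set $T$ satisfies $|((G-I)z)_j|>1/3$. Take $T'\subseteq T$ of size $\min\{|T|,|S|\}$. Since $\|z\|^2\le|S|$, condition (8) gives $|T'|\le q(r_l)|S|<|S|$. Thus $T'=T$ and $r_{l+1}\le r_lq(r_l)$.

The function $q$ is increasing, and $r_lq(r_l)\ge r_l^2$. Therefore $q(r_{l+1})\le2q(r_l)^2$. Induction gives $r_L\le q(r_L)\le(2q(\rho))^{2^L}$. ∎

## 4. CONVERGENCE ANALYSIS FOR ARBITRARY STABLE DECODERS

The next theorem shows that the exponent $2^L$ cannot be improved. It is deterministic and does not assume (8).

**Theorem 2:** There is an absolute constant $c>0$ with the following property. Put

$$\lambda=L^3\,2^L\big(L+\log(\Lambda/\rho)\big).\tag{9}$$

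If $\max_iP_{ii}\le3/4$ and $\lambda\le c\log(1/\mu)$, then every $(L,\Lambda)$-decoder satisfies

$$\mathcal E(F)\ge(c\rho/\lambda)^{2^L}.\tag{10}$$

The idea is that a random vector of density $p$ can be cancelled, in the measurements, by a dense vector with entries of order $\sqrt p$. Randomly rounding this dense vector gives a sparse vector of density about $\sqrt p$. The rounding error is then cancelled in the same way. After $L$ rounds, a level of density about $\rho^{2^L}$ is hidden beneath a level of density about $\rho$.

We need two lemmas. In both, random objects are smooth functions of a point distributed uniformly in a cube $[-\frac12,\frac12]^d$, and $\nabla$ denotes the Jacobian with respect to that point.

Let $\|A\|_S=(\operatorname{tr}(AA^T)^2)^{1/4}$ be the Schatten 4-norm. It satisfies $\|A\|\le\|A\|_S$ and $\|BAC\|_S\le\|B\|\|A\|_S\|C\|$. For a random vector $Y$, define

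$$[Y]=\big(\mathbb E\|\nabla Y\|_S^4\big)^{1/4},\qquad \langle Y\rangle=[Y]+\|\mathbb EY\|.\tag{11}$$

Both quantities are subadditive under stacking. A deterministic matrix $W$ increases them by a factor of at most $\|W\|$. For a sequence indexed by $1\le k\le N$, write $\operatorname{rms}_k a_k=(N^{-1}\sum_ka_k^2)^{1/2}$.

Call a random matrix $D$ *$Q$-local* if, at every point of the cube and for every fixed vector $z$,

$$\|D\|\le Q,\qquad \|\nabla(Dz)\|_S\le Q\|z\|_4 .\tag{12}$$

For example, $\operatorname{diag}(d)$ is $Q$-local if $\|d\|_\infty\le Q$ and $\|\nabla d\|\le Q$.

**Lemma 1:** For every random vector $Y$:

(a) $(\mathbb E\|Y\|_4^4)^{1/4}\le\langle Y\rangle$.

(b) $\operatorname{Var}\varphi(Y)\le[Y]^2$ for every 1-Lipschitz $\varphi$. Hence $\|\operatorname{Cov}(d,Y)\|\le Q[Y]$ for every scalar random variable $d$ with $|d|\le Q$.

(c) $[DY]\le2Q\langle Y\rangle$ if $D$ is $Q$-local.

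*Proof:* The Poincaré inequality on the cube is $\operatorname{Var}U\le\pi^{-2}\mathbb E\|\nabla U\|^2$. It gives the first part of (b). The second part follows by testing against unit vectors.

For centered $U$, apply the same inequality to both terms of $\mathbb EU^4=\operatorname{Var}(U^2)+(\mathbb EU^2)^2$. With Cauchy–Schwarz, this gives

$$\mathbb EU^4\le5\pi^{-2}(\mathbb EU^4)^{1/2}(\mathbb E\|\nabla U\|^4)^{1/2},$$

so $\mathbb EU^4\le\mathbb E\|\nabla U\|^4$. Sum this over the coordinates of $Y-\mathbb EY$ and use $\sum_a\|\nabla Y_a\|^4\le\|\nabla Y\|_S^4$. This proves (a).

Finally, the product rule gives $\|\nabla(DY)\|_S\le Q\|\nabla Y\|_S+Q\|Y\|_4$, and (c) follows from (a). ∎

The second lemma says that $n$ nearly centered diagonal factors cannot be undone by $n-1$ further layers. It assumes no independence.

**Lemma 2:** Let $n\ge1$ and $Q\ge4n$. Let $E$ be a deterministic $N\times N$ matrix with $\|E\|\le Q$ and $\max_k\|Ee_k\|_4\le\tau$. Let $D_1,\dots,D_{2n-1}$ be $Q$-local. Suppose that the first $n$ of them are $N\times N$ and diagonal, with $\operatorname{rms}_k\mathbb E(D_m)_{kk}\le\tau$. For deterministic matrices $W_t$ of norm at most $Q$, put

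$$Z_n=D_nE\cdots D_1E,\qquad Z_t=D_tW_t(Z_n;\dots;Z_{t-1})\quad(n<t<2n).\tag{13}$$

Then $\operatorname{rms}_k\langle Z_te_k\rangle\le Q^{20n^2}\tau$ for $n\le t<2n$.

*Proof:* For $1\le m\le t\le n$, put $Z_{t,m}=D_tE\cdots D_mE$. For $n<t<2n$, put $Z_{t,m}=D_tW_t(Z_{n,m};\dots;Z_{t-1,m})$. Then $Z_t=Z_{t,1}$, and

$$Z_{t,m}=Z_{t,m+1}D_mE\qquad(m<n,\ t>m).\tag{14}$$

Set $\Gamma=4nQ^4$ and $\tau'=\Gamma^{2n}\tau$. All the matrices $Z_{t,m}$ have norm at most $\Gamma^{2n}$. Define

$$f_{t,m}=\operatorname{rms}_k[Z_{t,m}e_k],\qquad g_{t,m}=\frac{\|\mathbb EZ_{t,m}\|_F}{\sqrt N},\qquad \beta_m=\max_{m\le t\le2n-m}(f_{t,m}+g_{t,m}).$$

By (12) and the assumption on the means, $f_{m,m}+g_{m,m}\le2Q\tau$. In particular, $\beta_n\le2Q\tau$. For $t>m$, Lemma 1(c) gives

$$f_{t,m}\le2nQ^2\max_{m\le s<t}(f_{s,m}+g_{s,m}).\tag{15}$$

Now let $m<n$ and $m<t\le2n-m$. The index $t$ lies at most one step beyond the range defining $\beta_{m+1}$. Hence (15) gives $f_{t,m+1}\le2nQ^2\beta_{m+1}$.

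Write $d_k=(D_m)_{kk}$. The $k$-th column of $\mathbb E(Z_{t,m+1}D_m)$ is

$$\operatorname{Cov}(d_k,Z_{t,m+1}e_k)+(\mathbb Ed_k)\,\mathbb EZ_{t,m+1}e_k .$$

By (14) and Lemma 1(b),

$$g_{t,m}\le Q\,(Qf_{t,m+1}+\tau')\le\tfrac12\Gamma(\beta_{m+1}+\tau').\tag{16}$$

Induction on $t$, using (15) and (16), yields

$$f_{t,m}+g_{t,m}\le\Gamma^{t-m+1}(\beta_{m+1}+\tau').$$

Therefore $\beta_m+\tau'\le\Gamma^{2n}(\beta_{m+1}+\tau')$. Descending from $m=n$ gives $\beta_1\le\Gamma^{2n^2}\tau'\le Q^{20n^2}\tau$, since $\Gamma\le Q^5$. ∎

*Proof of Theorem 2:*

**Step 1: Parameters.** Put $\ell=\lambda/L^3$ and

$$\epsilon=e^{-C\ell},\quad Q=\epsilon^{-C_0L},\quad \kappa=C^2\lambda,\quad p_L=\rho/8,\quad p_{l-1}=p_l^2/\kappa .\tag{17}$$

The absolute constant $C_0$ is fixed in Step 2, independently of $C$. We then choose $C$ large and, last, $c$ small.

We have $p_0=\kappa(\rho/(8\kappa))^{2^L}$, and so $\log(1/p_0)\le(9+2\log C)\ell$. Our choices therefore ensure that $\epsilon$ is smaller than any required absolute constant, and that

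$$p_0\ge\epsilon^{1/10},\qquad (L+1)\Lambda^{2L}\le\epsilon^{-1/10},\qquad \max\{\mu,\ e^{-\kappa/2^{15}}\}\le Q^{-200L^2}.\tag{18}$$

Define $E=-(P-\Delta)(I-\Delta)^{-1}$. Since $\Phi P=\Phi$, $P_{jj}\le3/4$ and $|P_{ij}|\le\mu P_{jj}$ for $i\neq j$,

$$\Phi E=-\Phi,\qquad \|E\|\le4,\qquad |E_{ij}|\le3\mu .\tag{19}$$

Every row and column of $E$ consequently has $\ell_4$ norm at most $4\sqrt\mu\le Q^{-99L^2}$. Also, the identity $P_{jj}(1-P_{jj})=\sum_{i\ne j}P_{ij}^2$ implies $N\mu^2\ge1/3$.

**Step 2: The random signal.** Choose the following smooth functions, with first and second derivatives of size $O(\epsilon^{-2})$.

- An odd nondecreasing function $\sigma$ that equals $1/2$ on $[\epsilon,\infty)$.
- A function $\chi$ with $\chi(t)=t$ for $|t|\le1/4$, $|\chi|\le1/3$ and $0\le\chi'\le1$.
- Functions $\alpha_0,\dots,\alpha_L$ from $[-\frac12,\frac12]$ to $[0,1]$ with disjoint supports. Each $\alpha_l$ is the indicator of an interval of length $p_l$, convolved with a probability density supported in $[-\epsilon,\epsilon]$.

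Thus $\int\alpha_l=p_l$, and $\alpha_l\in\{0,1\}$ outside a set of measure $4\epsilon$. The supports have total measure at most $2\sum_lp_l\le\rho/2$.

Let $\zeta_k$ and $\theta_k^l$, for $1\le k\le N$ and $0\le l\le L$, be independent and uniform on $[-\frac12,\frac12]$. Put $a_k^l=\alpha_l(\zeta_k)$. Starting from $u^0=0$, define

$$t_k^l=\chi(u_k^l/p_l),\quad s_k^l=a_k^l\,\sigma(t_k^l-\theta_k^l),\quad \xi^l=s^l-p_lt^l,\quad u^{l+1}=E\xi^l .\tag{20}$$

Let $o^l=u^l-p_lt^l$ be the clipping error, and put

$$x=\sum_{l=0}^L\big(\tfrac12a^l+s^l\big),\qquad w=\xi^L+\tfrac12\sum_{l=0}^La^l .$$

By (19), $\Phi s^l=\Phi(\xi^l-\xi^{l-1}-o^l)$, where $\xi^{-1}=0$. The sum telescopes:

$$\Phi x=\Phi\Big(w-\sum_lo^l\Big).\tag{21}$$

The supports of the $\alpha_l$ are disjoint, so $x\in[0,1]^N$. Each coordinate lies outside $\{0,1\}$ with probability at most $6(L+1)\epsilon$. The number of $k$ with some $a_k^l\neq0$ is binomial with mean at most $K/2$. By Chebyshev's inequality, it exceeds $K$ with probability at most $2/K\le6\mu^2/\rho\le\epsilon$.

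Let $x^\circ$ be obtained by rounding $x$ down, and replace it by zero if it has more than $K$ ones. Then

$$x^\circ\in\mathcal X_K,\qquad \mathbb E\|x-x^\circ\|^2\le7(L+1)\epsilon N .\tag{22}$$

We also smooth the decoder, by convolving each activation with a Gaussian of covariance $\epsilon^2I$. The new activation is 1-Lipschitz, has Hessian norm at most $1/\epsilon$, and differs from the old one by at most $\epsilon\sqrt\Lambda$. The resulting decoder $\tilde F$ satisfies

$$\|\tilde F(y)-F(y)\|\le L\Lambda^{2L}\epsilon\sqrt N\quad\text{for all }y.\tag{23}$$

Define the diagonal matrices

$$A_l=\operatorname{diag}(a^l),\qquad B_l=A_l/p_l-I,\qquad D_l=\operatorname{diag}\big(\partial\xi_k^l/\partial u_k^l\big).$$

The computation of $\tilde F(\Phi w)$ from $(\zeta,\theta)$ has $O(L)$ stages. Each is either a linear map of norm at most $\epsilon^{-1}$, or a coordinatewise or groupwise map with first and second derivatives of size $\epsilon^{-O(1)}$. All intermediate vectors therefore have Jacobian norm $\epsilon^{-O(L)}$.

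It follows that $A_l$, $B_l$ and $D_l$ are $Q$-local if $C_0$ is large enough. The same holds for the Jacobian $J_l$ of the smoothed map $f_l$, evaluated at its input $z$. Indeed, $\nabla(J_lv)$ is a block diagonal matrix times $\nabla z$. Its blocks are single rows of norm at most $\|v_{\rm group}\|/\epsilon$, so

$$\|\nabla(J_lv)\|_S\le\epsilon^{-1}\Lambda^{1/4}\|v\|_4\|\nabla z\|.$$

We also take $C_0$ large enough that $Q\ge L(4/p_0)^L$ and $|\partial\xi_j^0/\partial\theta_j^0|\le Q$.

**Step 3: Clipping is rare.** For $|t|\le1/3$ and uniform $\theta$,

$$\mathbb E\,\sigma(t-\theta)=t,\qquad \mathbb E\,\sigma'(t-\theta)=1.\tag{24}$$

Put $\nu_k^l=\sigma(t_k^l-\theta_k^l)-t_k^l$. Given $\zeta$, these variables, ordered by level, are martingale differences bounded by one. Since $\xi^l=B_l(u^l-o^l)+A_l\nu^l$,

$$u^l=\sum_{m<l}EB_{l-1}E\c\!\cdots B_{m+1}E\,\big(A_m\nu^m-B_mo^m\big).\tag{25}$$

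Let $\tilde u^l$ be the part of (25) containing the vectors $\nu^m$. Fix $l\ge1$ and $k$. Then $\tilde u_k^l=\sum_{m<l}Y_m^T\nu^m$, where

$$Y_m=A_mE^TB_{m+1}E^T\cdots B_{l-1}E^Te_k .$$

The stacked vector $Y=(Y_0;\dots;Y_{l-1})$ depends only on $\zeta$, and $\|Y\|\le Q$.

Reveal $a^{l-1},a^{l-2},\dots$ in this order. Given the higher levels, $a_i^s$ is nonzero only if all of them vanish at $i$, which has probability at least $1/2$. So the conditional second moment of $a_i^s$ is at most $2p_s$, and that of $(B_s)_{ii}$ is at most $3/p_s$. With $\|E\|\le4$, this gives

$$\mathbb E\|Y_m\|^2\le32\,p_m\prod_{s=m+1}^{l-1}\frac{48}{p_s}=32\,p_{l-1}\Big(\frac{48}{\kappa}\Big)^{l-1-m}.$$

Hence $\mathbb E\|Y\|^2\le64p_{l-1}$.

The matrices $B_s$ have mean zero. Apply Lemma 2 to their product with $E^T$, using only $t=n$, and then apply Lemma 1(c) to the last factor $A_m$. For $m=l-1$, use (12) directly. We obtain $\operatorname{rms}_k[Y]\le Q^{-76L^2}$. Lemma 1(b) and Chebyshev's inequality now give

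$$\frac1N\sum_k\Pr\big(\|Y\|^2>256p_{l-1}\big)\le Q^{-151L^2}.$$

Whenever $\|Y\|^2\le256p_{l-1}$, Azuma's inequality gives

$$\Pr\big(|\tilde u_k^l|>r\mid\zeta\big)\le2\exp\big(-\kappa r^2/(512p_l^2)\big).$$

In all cases, $\mathbb E((\tilde u_k^l)^2\mid\zeta)\le Q^2$. Integrating the tail, we get

$$\frac1N\sum_k\mathbb E\big(|\tilde u_k^l|-p_l/8\big)_+^2\le e^{-\kappa/2^{15}}+Q^{-149L^2}\le Q^{-148L^2}.\tag{26}$$

To pass from $\tilde u$ to $u$, put $v_k^l=(|u_k^l|-p_l/8)_+$ and $V_l=(\mathbb E\|v^l\|^2/N)^{1/2}$. We have $|o_k^l|\le2v_k^l$. Thus (25) and (26) imply $V_l\le Q^{-74L^2}+2Q\sum_{m<l}V_m$, and so

$$V_l\le Q^{-70L^2},\qquad \mathbb E\|o^l\|^2\le4Q^{-140L^2}N .\tag{27}$$

**Step 4: The decoder misses level zero.** For $l\ge1$,

$$(D_l)_{kk}=\chi'(u_k^l/p_l)\Big(\frac{a_k^l}{p_l}\sigma'(t_k^l-\theta_k^l)-1\Big).$$

The variable $\theta_k^l$ is independent of $(\zeta,u^l)$. By (24) and $\mathbb Ea_k^l=p_l$,

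$$\mathbb E(D_l)_{kk}=\mathbb E\Big(\big(\chi'(u_k^l/p_l)-1\big)\big(a_k^l/p_l-1\big)\Big).$$

Its absolute value is at most $p_l^{-1}\Pr(|u_k^l|>p_l/4)\le8p_l^{-2}\mathbb Ev_k^l$. Hence (27) gives $\operatorname{rms}_k\mathbb E(D_l)_{kk}\le Q^{-60L^2}$.

Absorb the matrix $R^{-1/2}\Phi$, which has norm one, into the first block of each $W_l$. The decoder then takes $w$ as its input. Apply Lemma 2 with $n=L$ and $\tau=Q^{-60L^2}$. Its first $L$ factors are $D_1,\dots,D_L$. Its stage $L+l$ uses the Jacobian $J_l$ and the weight matrix $W_l$, for $1\le l<L$. The conclusion is

$$\operatorname{rms}_j\langle Z_te_j\rangle\le Q^{-40L^2},\qquad L\le t<2L.\tag{28}$$

Put $b_j=\partial\xi_j^0/\partial\theta_j^0$. By the chain rule, the derivative of $w$ with respect to $\theta_j^0$ is $b_jZ_Le_j$, and that of layer $l<L$ is $b_jZ_{L+l}e_j$. The input of the last layer therefore has derivative $b_jU_j$, where

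$$U_j=W_L(Z_L;\dots;Z_{2L-1})e_j.$$

Let $\hat x=\tilde F(\Phi w)$. Its coordinate $j$ is a 1-Lipschitz function of at most $\Lambda$ inputs, so $|\partial\hat x_j/\partial\theta_j^0|\le Q\sqrt\Lambda\|U_j\|_4$. Write $\operatorname{Var}_j$ for the variance in $\theta_j^0$ with all other variables fixed. The Poincaré inequality, Lemma 1(a) and (28) give

$$\frac1N\sum_j\mathbb E\operatorname{Var}_j\hat x_j\le\epsilon .\tag{29}$$

On the other hand, $a_j^0=1$ with probability at least $p_0/2$. On this event $x_j=\frac12+\sigma(-\theta_j^0)$, and so $\operatorname{Var}_jx_j\ge1/5$. Since

$$\operatorname{Var}_j(\hat x_j-x_j)\ge\tfrac12\operatorname{Var}_jx_j-\operatorname{Var}_j\hat x_j,$$

we conclude that

$$\frac1N\mathbb E\|\hat x-x\|^2\ge\frac{p_0}{20}-\epsilon\ge\frac{p_0}{25}.\tag{30}$$

**Step 5: Return to 0–1 signals.** In (30), replace $\tilde F$ by $F$, then $\Phi w$ by $\Phi x$, and finally $x$ by $x^\circ$. By (5), (18), (21)–(23) and (27), these replacements change the root mean squared error per coordinate by at most $10\epsilon^{2/5}$. Since $p_0\ge\epsilon^{1/10}$,

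$$\mathcal E(F)\ge\frac1N\mathbb E\|F(\Phi x^\circ)-x^\circ\|^2\ge\frac{p_0}{36}\ge\Big(\frac{\rho}{8C^2\lambda}\Big)^{2^L}.$$

This proves (10). ∎

The hard distribution depends only on $\Phi$, $K$, $L$ and $\Lambda$, so training on that distribution does not help. The bound on the width was used only in (23). For smooth activations with Hessian norm at most $\Lambda$, no smoothing is needed, and Theorem 2 holds for networks of any width.

## 5. CONSEQUENCES AND EXAMPLES

We now combine the two theorems for the Gaussian ensemble, which was simulated in [1] with $M/N=1/2$. Let $\mathcal E_L^*$ be the infimum of (6) over all $(L,\Lambda)$-decoders. Let $L^*$ be the least depth at which such a decoder recovers every $x\in\mathcal X_K$ exactly.

**Theorem 3:** Fix $\delta\in(0,3/4)$. Let $\Phi$ have $M=\lfloor\delta N\rfloor$ rows and independent standard Gaussian entries. There are positive constants $c,C,\rho_0$, depending only on $\delta$, such that with probability tending to one the following hold for all $K\ge1$ and $\Lambda\ge C$.

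(a) If the quantity (9) satisfies $\lambda\le c\log N$, then

$$(c\rho/\lambda)^{2^L}\le\mathcal E_L^*\le\big(C\rho\log(e/\rho)\big)^{2^L}.\tag{31}$$

(b) Fix $b>0$. If $\rho\le\rho_0$ and $\Lambda/\rho\le(\log N)^b$, then for all sufficiently large $N$,

$$\log_2\log N-5\log_2\log\log N\le L^*\le\log_2\log N+1.\tag{32}$$

The upper bounds are attained by (3) with the sensing dictionary (1) and the threshold (7).

*Proof:* The matrix $P$ is a uniformly random projection of rank $M$. For each unit vector $v$ and $0<t<1$, it satisfies the standard concentration inequality

$$\Pr\big(|(N/M)\|Pv\|^2-1|>t\big)\le2e^{-c'Mt^2}.$$

Apply the covering argument of [15] and take a union bound over $k$. With probability tending to one, every principal submatrix of $(N/M)P-I$ of size $k$ has squared norm $O((k/N)\log(eN/k))$. When $k$ is at least a constant fraction of $N$, this bound is automatic.

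The case $k=1$ shows that $P_{ii}\to\delta$ uniformly. Since $G-I=\Delta^{-1}(P-\Delta)$, condition (8) holds with a constant $\gamma$. Moreover, $\|G\|\le2/\delta$ and $\mu^2\le\gamma\log(eN)/N$. Theorems 1 and 2 now give (a).

For (b), choose $\rho_0$ with $2q(\rho_0)\le1/e$. Theorem 1 leaves fewer than one incorrect coordinate as soon as $2^L>\log N$. Conversely, if $L$ is smaller than the left side of (32), then $\lambda=O(\log N/\log\log N)$. Part (a) then gives $\mathcal E_L^*>0$. ∎

Part (a) also shows that larger weights cannot replace an iteration. Fix $L$, and take $\rho=N^{-a}$ with $a>0$ sufficiently small. Every depth-$L$ decoder with $\Lambda\le N^a$ has error at least $N^{-a2^L-o(1)}$. The untrained iteration of Section 3 reaches $N^{-a2^{L+1}+o(1)}$ with one more step.

Theorem 2 applies to deterministic dictionaries as well. For a unit-norm tight frame with $M\le3N/4$, the leverage condition is automatic and $\mu$ is the ordinary coherence.

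Two examples show that the restrictions on coherence and on norms cannot simply be dropped.

*Coherence.* Let $N=2M$ and $y_i=2x_{2i-1}+3x_{2i}$. The leverage scores are $4/13$ and $9/13$. The four possible values of $y_i$ are distinct, so one layer with bounded weights recovers every 0–1 signal.

*Norms.* The entries in the first row of a Gaussian dictionary are almost surely linearly independent over the rationals. By Kronecker's theorem, for each $j$ some multiple $\omega_j$ of that row is arbitrarily close to $\pi e_j^T$ modulo $2\pi$. Then $x_j=\eta((1-\cos(\omega_jy_1))/2)$ for every 0–1 signal. Thus one layer suffices if the weights are unrestricted.

## 6. CONCLUSIONS

For dictionaries with leverage scores at most $3/4$ and sufficiently small cross coherence, we proved a worst-case error bound on 0–1 signals for every stable decoder of the form (4). On Gaussian dictionaries, in the ranges of Theorem 3, the closed-form sensing dictionary attains both the optimal error exponent $2^L$ and the optimal iteration count $(1+o(1))\log_2\log N$.

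Two questions remain open. The lower bound allows steep Lipschitz thresholds, but it does not cover discontinuous ones, including the operator in [1] that keeps the $K$ largest entries. Also, at fixed $L$ and fixed, sufficiently large $\Lambda$, our results place the largest exactly recoverable sparsity for Gaussian dictionaries between the orders $N^{1-2^{-L}}/\log N$ and $N^{1-c/(L^32^L)}$, without determining its exact exponent.
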